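\documentclass[a4paper]{scrartcl}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,booktabs,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\lc}{\underline{c}}
\newcommand{\uc}{\overline{c}}
\newcommand{\Yrel}{\overline{Y}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\val}{val}

\begin{document}

\title{Two-Stage Robust Selection with Continuous Budgeted Uncertainty Is Strongly NP-Hard and Admits an FPTAS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In two-stage robust selection, $p$ out of $n$ items are bought, some at known costs and the others after an adversary has raised the costs within a budget~$\Gamma$. For continuous budgeted uncertainty, Goerigk, Henke, and Wulf recently proved NP-hardness by a reduction from the knapsack problem. They left open whether there is a pseudopolynomial algorithm and whether the problem is hard for a fixed budget. We show that it is strongly NP-hard for every fixed rational $\Gamma>0$, even if all first-stage costs are equal. Nevertheless, it admits a fully polynomial-time approximation scheme, which is possible because its objective values need not be integers. Both results extend to recoverable selection and recoverable representative selection, whose complexity under this uncertainty set was open. We also prove the conjecture that two-stage multi-representative selection is solvable in polynomial time if the number of representatives per bucket is bounded.
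\end{abstract}

\section{Introduction}

Selection problems are a basic test case for models of robust combinatorial optimization. The items $[n]=\{1,\dots,n\}$ are partitioned into buckets $T_1,\dots,T_m$, and $p_j\in[|T_j|]$ items have to be chosen from bucket $T_j$. With the notation $z(A)=\sum_{i\in A}z_i$, the feasible set of this \emph{multi-representative selection problem} is
\[ X=\{x\in\{0,1\}^n : x(T_j)=p_j\ \forall j\in[m]\}. \]
We put $p=\sum_j p_j$. The case $m=1$ is called \emph{selection}, and the case $p_1=\dots=p_m=1$ is called \emph{representative selection}.

We consider costs that are uncertain in the sense of Bertsimas and Sim \cite{BS03}. Item $i$ has a nominal cost $\lc_i\ge0$ and a maximum deviation $d_i\ge 0$, and we write $\uc_i=\lc_i+d_i$. For a budget $\Gamma\ge0$, the \emph{continuous budgeted uncertainty set} is
\[ U^C=\{(\lc_i+d_i\delta_i)_{i\in[n]} : \delta\in[0,1]^n,\ \delta([n])\le\Gamma\}. \]
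If the budget limits absolute instead of relative deviations, one obtains the \emph{alternative continuous budgeted uncertainty set}
\[ U^{AC}=\{\lc+\delta : 0\le\delta\le d,\ \delta([n])\le\Gamma\}. \]

Decisions are made in two steps. First, a vector $x$ is chosen at known costs $C\in\R^n_{\ge0}$. Then a scenario $c$ from the uncertainty set $U$ is revealed, and a response $y$ from a set $Y(x)$ is chosen. The goal is to minimize
\[ \val(x)=C^\top x+\max_{c\in U}\ \min_{y\in Y(x)}c^\top y, \]
and we denote the minimum by $\OPT$. In the \emph{two-stage} problem, $x\in\{0,1\}^n$ is a partial solution with $x(T_j)\le p_j$ for all $j$, and $Y(x)=\{y\in\{0,1\}^n : x+y\in X\}$ is the set of its completions. In the \emph{recoverable} problem, $x\in X$ is a full solution in which up to $k$ items may be exchanged, for a given integer $k\ge 0$. That is, $Y(x)=\{y\in X : x^\top y\ge p-k\}$. All input data are rational.

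Under $U^{AC}$, polynomial-time algorithms are known for two-stage and recoverable selection \cite{CGKZ18}, for two-stage representative and multi-representative selection \cite{GKZ22,GHW26}, and for recoverable representative selection \cite{JKZ26}. If the vector $\delta$ in $U^C$ has to be binary, then two-stage selection, recoverable selection, and recoverable representative selection are NP-hard \cite{GLW22}. For arbitrary polyhedral sets, two-stage selection is strongly NP-hard and can be approximated within a factor of~2 \cite{GKZ22}. To our knowledge, no better factor was known for $U^C$.

The work closest to ours is by Goerigk, Henke, and Wulf \cite{GHW26}. They show that, under $U^C$, two-stage representative selection is in P, whereas two-stage selection is NP-hard \cite[Theorem~8]{GHW26}. Their reduction starts from the knapsack problem. It uses exponentially large numbers and a budget that depends on the instance. They close with four questions:
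\begin{enumerate}
\item Does two-stage selection under $U^C$ have a pseudopolynomial algorithm?
\item Is it hard for a specific budget, such as $\Gamma=1$?
\item Is two-stage multi-representative selection under $U^C$ in P if all $p_j$ are bounded by a constant? They conjecture that it is.
\item What is the complexity of the recoverable variants? They trace this question back to \cite{Bus11}, and it is part of open problem~7 in \cite{GH24}.
\end{enumerate}

We answer the first three questions, and we answer the fourth for both continuous uncertainty sets. Our main result, Theorem~\ref{thm:main}, is that two-stage selection under $U^C$ is \emph{strongly} NP-hard for \emph{every fixed} rational budget $\Gamma>0$, even with equal first-stage costs. Theorem~\ref{thm:fptas} complements this with a fully polynomial-time approximation scheme (FPTAS). Table~\ref{tab:overview} shows the resulting classification. In addition, we prove the conjecture (Theorem~\ref{thm:xp}) and show that two-stage selection is W[1]-hard with respect to $p$ (Theorem~\ref{thm:w1}).

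\begin{table}[t]
\centering\small
\begin{tabular}{rlll}
\toprule
& Two-stage, $U^C$ & Recoverable, $U^C$ & Recoverable, $U^{AC}$\\
\midrule
Repr.\ Sel. & P \cite{GHW26} & strongly NP-hard (Thm.~\ref{thm:rec}) & P \cite{JKZ26}\\
Sel. & strongly NP-hard (Thm.~\ref{thm:main}) & strongly NP-hard (Thm.~\ref{thm:rec}) & P \cite{CGKZ18}\\
Multi-Repr.\ Sel. & strongly NP-hard (Thm.~\ref{thm:main}) & strongly NP-hard (Thm.~\ref{thm:rec}) & P (Thm.~\ref{thm:ac})\\
\bottomrule
\end{tabular}
\caption{Complexity under continuous budgets. All five hard problems are hard for every fixed rational $\Gamma>0$, and all five admit an FPTAS (Theorem~\ref{thm:fptas}).}
\label{tab:overview}
\end{table}

Our hardness proof builds on two earlier ideas. The first comes from \cite{GHW26}: for a fixed dual variable $\pi$, the second stage is a continuous knapsack problem with item sizes $\min\{1,\pi/d_i\}$, and auxiliary cheap items can be used to control $\pi$. The second is due to Wojtczak \cite{Woj18}: by using distinct primes as denominators, he showed that knapsack and subset sum problems with rational data are strongly NP-hard, although they retain an FPTAS. We cannot apply his result directly, because our data are small integers and our item sizes all have the same numerator~$\pi$. We therefore prove strong NP-hardness of a subset sum problem for unit fractions, and give a new reduction that embeds it into two-stage selection.

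As in \cite{GHW26}, the shorthands S, RS, and MRS stand for selection, representative selection, and multi-representative selection. The prefixes ``2'' and ``Rec'' indicate the model, and the suffixes C and AC indicate the uncertainty set. Our main problem is thus (2S-C).

Section~\ref{sec:reform} recalls a standard reformulation. We prove the main theorem in Section~\ref{sec:hard} and transfer it to the recoverable problems in Section~\ref{sec:rec}. Section~\ref{sec:fptas} presents the approximation scheme. Sections~\ref{sec:few} and~\ref{sec:ac} treat bounded $p_j$ and the set $U^{AC}$, respectively, and Section~\ref{sec:concl} lists some remaining questions.

\section{Reformulation with a Fractional Second Stage}
\label{sec:reform}

The facts in this section are standard; see \cite{CGKZ18,GKZ22,GHW26}. For a feasible first-stage solution $x$, let $\Yrel(x)$ be the linear relaxation of $Y(x)$. In the two-stage and the recoverable model, respectively, it is
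\begin{align*}
\Yrel(x)&=\{y\in[0,1]^n : y\le \mathbf{1}-x,\ y(T_j)=p_j-x(T_j)\ \forall j\in[m]\},\\
\Yrel(x)&=\{y\in[0,1]^n : x^\top y\ge p-k,\ y(T_j)=p_j\ \forall j\in[m]\}.
\end{align*}
Apart from its bounds, each variable occurs in one bucket constraint and at most in the constraint $x^\top y\ge p-k$. Both constraint matrices are therefore totally unimodular, and $\Yrel(x)$ is the convex hull of $Y(x)$. By the minimax theorem,
\begin{equation}\label{eq:minimax}
\val(x)=C^\top x+\min_{y\in\Yrel(x)}W(y),\qquad\text{where } W(y):=\max_{c\in U}c^\top y.
\end{equation}
Write $[z]_+=\max\{z,0\}$. Linear programming duality gives
\begin{equation}\label{eq:dual}
W(y)=\min_{\pi\ge0}\Big(\Gamma\pi+\sum_{i=1}^n\varphi_i(y_i,\pi)\Big),\qquad
\varphi_i(y_i,\pi)=\begin{cases}\lc_iy_i+[d_iy_i-\pi]_+&\text{for }U^C,\\ \lc_iy_i+d_i[y_i-\pi]_+&\text{for }U^{AC}.\end{cases}
\end{equation}
The minimum is attained at $\pi=0$ or at a breakpoint. The breakpoints are the values $d_iy_i$ for $U^C$ and the values $y_i$ for $U^{AC}$.

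By \eqref{eq:minimax} and \eqref{eq:dual}, $\val(x)$ is the optimal value of a linear program of polynomial size. Hence, for all problems in this paper, the decision variant ``is $\OPT\le Z$?'' is in NP. We often identify $x$ with its support $S$ and write $\val(S)$.

\section{Selection with Continuous Budgeted Sets}
\label{sec:hard}

This section proves our main result.

\begin{theorem}\label{thm:main}
Fix a rational number $\Gamma>0$. The decision variant of (2S-C) with budget $\Gamma$ is NP-complete, even if all first-stage costs are equal and all numbers $C_i,\lc_i,d_i,Z$ are integers bounded by a polynomial in $n$. In particular, (2S-C) is strongly NP-hard and has no pseudopolynomial algorithm unless $\mathrm{P}=\mathrm{NP}$.
\end{theorem}

The proof passes through the following \emph{fraction completion problem}. An instance consists of rational numbers $q_1,\dots,q_N\ge1$, a set $F\subseteq[N]$ of \emph{mandatory} indices, and an integer $K\in[N]$. A \emph{solution} is a set $R$ with $F\subseteq R\subseteq[N]$ and
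\[ \sigma(R):=\sum_{i\in R}\Big(1-\frac1{q_i}\Big)=K. \]
The question is whether a solution exists.

\begin{lemma}\label{lem:fractions}
The fraction completion problem is NP-hard, even if all $q_i$ are integers bounded by a polynomial in $N$.
\end{lemma}

\begin{proof}
We reduce from exact cover by 3-sets \cite{GJ79}. Given are a set $E$ with $|E|\ge3$ and three-element subsets $A_1,\dots,A_\mu$. The question is whether some subfamily contains every element of $E$ exactly once. Let $t=\max\{\mu,|E|\}$, and assign distinct primes $P_e>t$ to the elements $e\in E$. We take them from the first $2t$ primes, which have size $\bigO(t\log t)$ by Chebyshev's estimate and can be found by a sieve. Note that $P_e\ge5$.

We would like to represent the set $A_l$ by the number $\sum_{e\in A_l}1/P_e$, but this is not a unit fraction. We first show that it differs from a unit fraction by a term whose denominator is divisible by none of the primes $P_e$. For $l\in[\mu]$, let
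\[ Q_l=\prod_{e\in A_l}P_e\qquad\text{and}\qquad s_l=\sum_{e\in A_l}\frac{Q_l}{P_e}. \]
For $e\in A_l$, we have $s_l\equiv Q_l/P_e\not\equiv0\pmod{P_e}$. So $s_l$ has an inverse $h\in[Q_l-1]$ modulo $Q_l$. Consider the $t$ numbers $h,\,h+Q_l,\,\dots,\,h+(t-1)Q_l$. A prime $P_e$ with $e\in A_l$ divides none of them. A prime $P_e$ with $e\notin A_l$ divides at most one of them, since $P_e>t$ and $P_e\nmid Q_l$. There are only $|E|-3<t$ primes of the second kind. Hence, one of the $t$ numbers, say $h_l$, is divisible by no $P_e$ with $e\in E$. The number $u_l:=(h_ls_l-1)/Q_l$ is a nonnegative integer, and
\begin{equation}\label{eq:identity}
\frac1{h_lQ_l}+\frac{u_l}{h_l}=\frac{s_l}{Q_l}=\sum_{e\in A_l}\frac1{P_e}.
\end{equation}
The right-hand side is less than $1$, so $u_l<h_l\le tQ_l$.

The list $q_1,\dots,q_N$ consists of the following entries, of which only the first kind is mandatory:
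\begin{itemize}
\item for every $e\in E$, there are $P_e-1$ copies of $P_e$;
\item for every $l\in[\mu]$, there are one \emph{set entry} $h_lQ_l$ and $u_l$ \emph{correction entries} $h_l$;
\item if $K$ denotes the number of entries listed so far, there are $2K$ \emph{filler entries} equal to $2$.
\end{itemize}
This also defines the target $K$, and we have $N=3K$. The number of entries and their values are polynomial in $t$, and $N\ge t$. So the construction takes polynomial time and all $q_i$ are polynomial in $N$.

Suppose that $J\subseteq[\mu]$ indexes an exact cover. Let $R_0$ consist of the mandatory entries and the set and correction entries of all $l\in J$. By \eqref{eq:identity},
\[ \sum_{i\in R_0}\frac1{q_i}=\sum_{e\in E}\frac{P_e-1}{P_e}+\sum_{e\in E}\frac1{P_e}=|E|. \]
Thus, $\sigma(R_0)=|R_0|-|E|$ is an integer, and $0\le\sigma(R_0)\le|R_0|\le K$. Adding $2(K-\sigma(R_0))$ filler entries to $R_0$ gives a solution.

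Conversely, let $R$ be a solution. Then $\sum_{i\in R}1/q_i=|R|-K$ is an integer. Let $J$ be the set of all $l$ whose set entry is in $R$, and let $n_e=|\{l\in J:e\in A_l\}|$. Applying \eqref{eq:identity} to the set entries yields
\[ |R|-K=\sum_{e\in E}\frac{P_e-1+n_e}{P_e}+r, \]
where $r$ is a rational number whose denominator divides $H:=2h_1\cdots h_\mu$. Fix $e\in E$ and multiply the equation by $H\prod_{e'\ne e}P_{e'}$. This factor is coprime to $P_e$, and it turns all terms other than the one for $e$ into integers. Therefore, $P_e$ divides $n_e-1$. Since $0\le n_e\le\mu<P_e$, we get $n_e=1$. So $J$ indexes an exact cover.
\end{proof}

We now turn an arbitrary fraction completion instance into an instance of (2S-C). We allow rational $q_i$ here, because we will use the construction again in Theorems~\ref{thm:one} and~\ref{thm:w1}. Let $\gamma$ be the denominator of $\Gamma$, and set
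\[ a:=\lceil\Gamma\rceil,\qquad D:=3N\gamma,\qquad L:=D+2\max_{i\in[N]}q_i,\qquad
w_i:=\begin{cases}2&\text{if }i\in F,\\1&\text{if }i\in[N]\setminus F.\end{cases} \]
There are $n:=N+a$ items, namely $N$ \emph{fraction items} and $a$ \emph{anchors}, with the following nonnegative costs:
\begin{align*}
&C_i:=L-1,&&\lc_i:=L-w_iq_i,&&d_i:=Dq_i&&\text{for fraction items }i\in[N],\\
&C_i:=L-1,&&\lc_i:=0,&&d_i:=D&&\text{for anchors }i\in\{N+1,\dots,n\}.
\end{align*}
The number of items to select and the threshold are
\[ p:=n-K,\qquad Z:=(L-1)N-LK+\Gamma D-|F|. \]
Since $w(R)=|R|+|F|-|F\setminus R|$, every $R\subseteq[N]$ satisfies
\begin{equation}\label{eq:Z}
(L-1)(N-|R|)+L(|R|-K)+\Gamma D-w(R)=Z+|F\setminus R|.
\end{equation}

The idea is as follows. Suppose that the fraction items in $R$ are left for the second stage. The adversary can raise all of them to a common cost level $\lambda$ and spend the remaining budget on the anchors. Near $\lambda=L$, the resulting objective value is an affine function of $\lambda$ with slope $\sigma(R)-K$. Unless this slope is exactly zero, the adversary gains by moving $\lambda$ up or down.

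\begin{example}
For the primes $5,7,11$, an identity of the form \eqref{eq:identity} is
\[ \frac1{83\cdot385}+\frac{36}{83}=\frac15+\frac17+\frac1{11}. \]
To illustrate the second construction, let $\Gamma=1$, $q=(2,2,3)$, $F=\{1\}$, and $K=1$. Then $D=9$, $L=15$, $p=3$, and $Z=35$. All four first-stage costs are $14$, and we have $\lc=(11,13,12,0)$ and $d=(18,18,27,9)$.

The solution $R=\{1,2\}$ corresponds to buying item~3 in the first stage. The fractional response $y=(\frac12,\frac12,0,1)$ then has total worst-case cost $14+12+9=35$. If item~2 is bought instead, then $R=\{1,3\}$ and $\sigma(R)=\frac76$. The adversary raises items~1 and~3 to the level $16$, and the remaining budget raises the anchor to $\frac{31}6$. This forces a total cost of $14+16+\frac{31}6=35+\frac16$.
\end{example}

The next two lemmas make this idea precise.

\begin{lemma}\label{lem:yes}
If $R$ solves the fraction completion instance, then $S=[N]\setminus R$ is a feasible first-stage solution with $\val(S)\le Z$.
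\end{lemma}

\begin{proof}
We have $|R|-K=\sum_{i\in R}1/q_i\ge0$, so $|S|\le N-K\le p$. Set $y_i=1/q_i$ for $i\in R$, $y_i=0$ for $i\in S$, and $y_i=1$ for all anchors. The entries of $y$ sum to $a+|R|-K=p-|S|$, so $y\in\Yrel(S)$. Moreover, $d_iy_i\le D$ for all items. Choosing $\pi=D$ in \eqref{eq:dual} gives
\[ W(y)\le\Gamma D+\sum_{i\in R}\frac{L-w_iq_i}{q_i}=\Gamma D+L(|R|-K)-w(R). \]
We add the first-stage cost $(L-1)(N-|R|)$. The claim then follows from \eqref{eq:minimax}, \eqref{eq:Z}, and $F\subseteq R$.
\end{proof}

\begin{lemma}\label{lem:no}
Let $S\subseteq[N]$ with $|S|\le p$, and let $R=[N]\setminus S$. Then
\[ \val(S)\ge Z+|F\setminus R|+|\sigma(R)-K|. \]
\end{lemma}

\begin{proof}
Let $\theta\in\{-1,1\}$ and $\lambda=L+\theta$. We define a scenario by setting $\delta_i=0$ for $i\in S$ and
\[ \delta_i:=\frac{\lambda-\lc_i}{d_i}=\frac{w_i+\theta/q_i}{D}\qquad\text{for }i\in R. \]
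As $w_i\in\{1,2\}$ and $q_i\ge1$, we have $0\le\delta_i\le3/D$. Hence, $\delta(R)\le3N/D=1/\gamma\le\min\{1,\Gamma\}$. Each anchor receives $\delta_i:=(\Gamma-\delta(R))/a$, which lies in $[0,1]$. The resulting cost vector $c$ belongs to $U^C$.

In this scenario, every item in $R$ costs exactly $\lambda$, and every anchor costs at most $D\le\lambda$. The total cost of the anchors is
\[ D(\Gamma-\delta(R))=\Gamma D-w(R)-\theta\sum_{i\in R}\frac1{q_i}. \]
A completion $y\in Y(S)$ consists of $p-|S|=a+|R|-K$ items, each of which is in $R$ or is an anchor. Therefore,
\begin{align*}
c^\top y&=\lambda(a+|R|-K)-\sum_{i>N}(\lambda-c_i)y_i\ \ge\ \lambda(|R|-K)+\sum_{i>N}c_i\\
&=L(|R|-K)+\Gamma D-w(R)+\theta\,(\sigma(R)-K).
\end{align*}
Adding the first-stage cost and using \eqref{eq:Z}, we obtain $\val(S)\ge Z+|F\setminus R|+\theta\,(\sigma(R)-K)$. This holds for both signs of $\theta$.
\end{proof}

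\begin{lemma}\label{lem:equiv}
The constructed instance satisfies $\OPT\le Z$ if and only if the fraction completion instance has a solution.
\end{lemma}

\begin{proof}
If there is a solution, then $\OPT\le Z$ by Lemma~\ref{lem:yes}. For the converse, suppose that a first-stage solution $S$ contains an anchor $i$. Any completion of $S$, together with $i$, is a completion of $S\setminus\{i\}$. Since $\uc_i=D\le C_i$, it follows that $\val(S\setminus\{i\})\le\val(S)$. Thus, there is an optimal $S\subseteq[N]$. If $\val(S)\le Z$, then Lemma~\ref{lem:no} shows that $R=[N]\setminus S$ satisfies $F\subseteq R$ and $\sigma(R)=K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Membership in NP was noted in Section~\ref{sec:reform}. For hardness, apply the construction to the instances of Lemma~\ref{lem:fractions}. As $\Gamma$ is fixed, it takes polynomial time. All first-stage costs equal $L-1$. The numbers $D$, $\Gamma D$, $L$, and $q_i$ are integers bounded by a polynomial in $N\le n$, and so the same holds for all costs and for $Z$. Lemma~\ref{lem:equiv} completes the proof.
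\end{proof}

\begin{remark}
Unless $\mathrm{P}=\mathrm{NP}$, Theorem~\ref{thm:main} does not hold with equal deviations in place of equal first-stage costs. If $d_1=\dots=d_n$, then $U^C$ is a set of type $U^{AC}$ with budget $d_1\Gamma$, and the problem is in P by \cite{CGKZ18}.
\end{remark}

With numbers encoded in binary, the construction also gives hardness when only one item may be left out.

\begin{theorem}\label{thm:one}
For every fixed rational $\Gamma>0$, the problem (2S-C) is NP-hard even if $p=n-1$ and all first-stage costs are equal.
\end{theorem}

\begin{proof}
Let positive integers $b_1,\dots,b_N,B$ form an instance of the subset sum problem \cite{GJ79}, where we may assume $b_i<B$ for all $i$. Put $q_i=B/(B-b_i)$, $F=\emptyset$, and $K=1$. Then $\sigma(R)=b(R)/B$, so the solutions are exactly the sets with $b(R)=B$. Now apply Lemma~\ref{lem:equiv}, and note that $p=n-K$. If desired, all costs can be made integral by multiplying them by a common denominator.
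\end{proof}

The proof of \cite[Corollary~14]{GHW26} transforms an instance of (2S-C) into an instance of the two-stage assignment problem with the same budget and the same optimal value. Each edge either has the cost data of an item or has zero costs. Hence, Theorem~\ref{thm:main} strengthens that corollary as well.

\begin{corollary}
For every fixed rational $\Gamma>0$, the two-stage robust assignment problem under $U^C$ is strongly NP-hard.
\end{corollary}

\section{Recoverable Selection with Continuous Budgeted Sets}
\label{sec:rec}

We next show that two recoverable problems can simulate (2S-C). The two-item buckets in the first reduction resemble those used for discrete budgets in \cite[Theorem~2]{GLW22}.

\begin{theorem}\label{thm:rec}
For every fixed rational $\Gamma>0$, the problems (RecRS-C) and (RecS-C) are strongly NP-hard. With numbers encoded in binary, both are NP-hard even for $k=1$. For (RecRS-C), these statements hold even if every bucket has two items.
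\end{theorem}

\begin{proof}
Let $(n,p,C,\lc,d,\Gamma)$ be an instance of (2S-C). We extend its objective to all sets $S\subseteq[n]$ by
\[ \val^+(S):=C(S)+\max_{c\in U^C}\ \min\{c(A) : A\subseteq[n]\setminus S,\ |A|=[p-|S|]_+\}. \]
If $|S|\le p$, this equals $\val(S)$. If $|S|>p$, it equals $C(S)$, which is at least the value of any $p$-element subset of $S$. Therefore, $\min_S\val^+(S)=\OPT$.

Both reductions keep the second-stage data of the original items and add \emph{free} items with $\lc_i=d_i=0$. This does not change the set of possible cost vectors of the original items. In both new instances, $n$ items have to be selected and $k:=n-p$, so a response must retain at least $p$ first-stage items.

For (RecRS-C), create a bucket $\{i,i'\}$ for each $i\in[n]$. The original item $i$ gets first-stage cost $0$, and $i'$ is a free item with first-stage cost $C_i$. A first-stage solution corresponds to the set $S$ of all $i$ for which $i'$ is chosen, and it costs $C(S)$. It contains $|S|$ free items, so every response retains at least $[p-|S|]_+$ original items from $[n]\setminus S$. Conversely, any choice of that many such items extends to a response by taking the free item in all other buckets. The objective value is thus $\val^+(S)$.

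For (RecS-C), let $C_{\max}=\max_iC_i$. Give the original item $i$ the first-stage cost $C_{\max}-C_i$, and add $n+k$ free items with first-stage cost $C_{\max}$. A first-stage solution consists of the original items outside some set $S\subseteq[n]$ and of $|S|$ free items. It costs $C(S)+nC_{\max}-C([n])$. Again, every response retains at least $[p-|S|]_+$ original items from $[n]\setminus S$. Conversely, we can retain any $[p-|S|]_+$ of them together with the $|S|$ free items. At most $k$ items are then missing, and at least $k$ unused free items are available. The objective value is thus $\val^+(S)+nC_{\max}-C([n])$.

Both reductions preserve $\Gamma$, integrality, and polynomial bounds on the numbers. The claims follow from Theorems~\ref{thm:main} and~\ref{thm:one}.
\end{proof}

\section{Approximating Multi-Representative Selection with Continuous Budgeted Sets}
\label{sec:fptas}

The hardness proof uses fractional responses whose entries have many different denominators. We now show that one small common denominator suffices if we accept a factor of $1+\varepsilon$. All statements in this section apply to both the two-stage and the recoverable model. For a positive integer $M$, we call $y$ an \emph{$M$-grid vector} if $My\in\Z^n$.

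\begin{lemma}\label{lem:round}
Let $\varepsilon>0$ and let $M\ge n/\varepsilon$ be an integer. For every feasible first-stage solution $x$ and every $y\in\Yrel(x)$, there is an $M$-grid vector $y'\in\Yrel(x)$ with $y'\le(1+\varepsilon)y$.
\end{lemma}

\begin{proof}
Define the $M$-grid vector $\hat y\le(1+\varepsilon)y$ by
\[ \hat y_i:=\min\Big\{1,\ \frac{\lfloor(1+\varepsilon)My_i\rfloor}{M}\Big\}. \]
We claim that $y(A)\ge b$ implies $\hat y(A)\ge b$, for every $A\subseteq[n]$ and every integer $b$. Let $H=\{i\in A:\hat y_i=1\}$. If $|H|\ge b$, there is nothing to show. Otherwise, $y(A\setminus H)\ge b-|H|\ge1$, and so
\[ \hat y(A\setminus H)\ge(1+\varepsilon)\,y(A\setminus H)-\frac nM\ge b-|H|+\varepsilon-\frac nM\ge b-|H|. \]
This proves the claim.

In the two-stage model, $x_i=1$ implies $y_i=\hat y_i=0$, and the claim gives $\hat y(T_j)\ge p_j-x(T_j)$ for all $j$. We obtain $y'$ by decreasing entries in steps of $1/M$ until equality holds in every bucket.

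In the recoverable model, let $S$ be the support of $x$. The claim gives $\hat y(S)\ge p-k$ and $\hat y(T_j)\ge p_j$ for all $j$. Since $\hat y(S\cap T_j)\le|S\cap T_j|=p_j$, the surplus in each bucket can be removed, in steps of $1/M$, from entries outside $S$. This does not change $\hat y(S)$.
\end{proof}

On the grid, we can optimize exactly by enumerating the dual variable, in the manner of \cite{BS03}.

\begin{lemma}\label{lem:grid}
Let $U\in\{U^C,U^{AC}\}$ and let $M$ be a positive integer. We can minimize $C^\top x+W(y)$ over all feasible first-stage solutions $x$ and all $M$-grid vectors $y\in\Yrel(x)$ with $\bigO(n^3M^3)$ arithmetic operations in the two-stage model, and with $\bigO(n^5M^4)$ operations in the recoverable model. All numbers involved have polynomial encoding length.
\end{lemma}

\begin{proof}
For an $M$-grid vector $y$, the minimum in \eqref{eq:dual} is attained in $\{d_i\ell/M : i\in[n],\ 0\le\ell\le M\}$ for $U^C$, and in $\{\ell/M:0\le\ell\le M\}$ for $U^{AC}$, where $\ell$ is an integer. It therefore suffices to minimize
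\[ \Gamma\pi+\sum_{i=1}^n\big(C_ix_i+\varphi_i(y_i,\pi)\big) \]
for each of these $\bigO(nM)$ values of $\pi$. For fixed $\pi$, this objective is separable. We use a dynamic program that processes the items bucket by bucket and stores the least cost of reaching each state.

In the two-stage model, the state is the integer $M\sum_i(x_i+y_i)\le nM$, summed over the processed items of the current bucket. For the next item, the pair $(x_i,y_i)$ is $(1,0)$ or $(0,\ell/M)$, which gives $M+2$ choices. At the end of bucket $T_j$, we keep only the state $Mp_j$ and reset it to $0$. This takes $\bigO(n^2M^2)$ operations.

In the recoverable model, the state consists of $\sum_ix_i$ and $M\sum_iy_i$ over the processed items of the current bucket, and of $M\sum_ix_iy_i$ over all processed items. There are $\bigO(n^3M^2)$ states and $2(M+1)$ choices per item. At the end of $T_j$, the first two components must equal $p_j$ and $Mp_j$ and are then reset. After the last item, the third component must be at least $M(p-k)$. This takes $\bigO(n^4M^3)$ operations.

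Every stored value is a sum of $\bigO(n)$ terms of polynomial encoding length.
\end{proof}

\begin{theorem}\label{thm:fptas}
The problems (2MRS-C) and (RecMRS-C) admit an FPTAS. For $\varepsilon\in(0,1]$, a solution $x$ with $\val(x)\le(1+\varepsilon)\OPT$ can be computed with $\bigO(n^6/\varepsilon^3)$ and $\bigO(n^9/\varepsilon^4)$ arithmetic operations, respectively. The budget $\Gamma$ may be part of the input.
\end{theorem}

\begin{proof}
Let $(x,y)$ be the pair found by Lemma~\ref{lem:grid} for $M=\lceil n/\varepsilon\rceil$. Let $x^\star$ be optimal, and let $y^\star$ attain the minimum in \eqref{eq:minimax} for $x^\star$. Lemma~\ref{lem:round} provides an $M$-grid vector $y'\in\Yrel(x^\star)$ with $y'\le(1+\varepsilon)y^\star$. All scenarios are nonnegative, so $W(y')\le(1+\varepsilon)W(y^\star)$. Hence,
\[ \val(x)\le C^\top x+W(y)\le C^\top x^\star+W(y')\le(1+\varepsilon)\OPT. \qedhere \]
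\end{proof}

\begin{remark}
The classical argument that an FPTAS yields a pseudopolynomial algorithm \cite{GJ79} assumes integral objective values. Here, $\val(x)$ can have an exponentially large denominator even if all data are small integers. Accordingly, the gap $|\sigma(R)-K|$ in Lemma~\ref{lem:no} can be exponentially small. There is thus no conflict between Theorems~\ref{thm:main} and~\ref{thm:fptas}, just as for the rational knapsack problem \cite{Woj18}.
\end{remark}

\section{Multi-Representative Selection with Few Representatives}
\label{sec:few}

We now prove the conjecture from \cite{GHW26}, following their suggestion to extend the breakpoint enumeration that they use for $p_j=1$. Let $p_{\max}=\max_jp_j$.

\begin{theorem}\label{thm:xp}
The problem (2MRS-C) can be solved with $n^{\bigO(p_{\max})}$ arithmetic operations on numbers of polynomial encoding length. In particular, it is in P if $p_{\max}$ is bounded by a constant.
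\end{theorem}

\begin{proof}
For each of the $n^{\bigO(p_{\max})}$ pairs $(j,S)$ with $S\subseteq T_j$ and $|S|\le p_j$, write $R=T_j\setminus S$ and define
\[ g_{j,S}(\pi):=C(S)+\min\Big\{\sum_{i\in R}\varphi_i(y_i,\pi) : y\in[0,1]^R,\ y(R)=p_j-|S|\Big\}. \]
By \eqref{eq:minimax} and \eqref{eq:dual},
\begin{equation}\label{eq:decomp}
\OPT=\min_{\pi\ge0}\Big(\Gamma\pi+\sum_{j=1}^m\min_Sg_{j,S}(\pi)\Big).
\end{equation}
Let $\pi_i=\min\{1,\pi/d_i\}$, with $\pi_i=1$ if $d_i=0$. The convex function $\varphi_i(\cdot,\pi)$ vanishes at $0$ and has slope $\lc_i$ on $[0,\pi_i]$ and slope $\uc_i$ on $[\pi_i,1]$. Dualizing the equation $y(R)=p_j-|S|$ therefore gives
\[ g_{j,S}(\pi)=C(S)+\max_{\lambda\in\R}\Big(\lambda(p_j-|S|)-\sum_{i\in R}\big([\lambda-\lc_i]_+\,\pi_i+[\lambda-\uc_i]_+\,(1-\pi_i)\big)\Big). \]
The expression being maximized is piecewise linear in $\lambda$, and its breakpoints are among the $2n$ values $\lc_i,\uc_i$. So we may restrict $\lambda$ to these values. In particular, $g_{j,S}$ is continuous and can be evaluated in polynomial time.

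The points $d_1,\dots,d_n$ divide $[0,\infty)$ into at most $n+1$ intervals. On each interval, all $\pi_i$ are affine in $\pi$, so $g_{j,S}$ is the maximum of at most $2n$ explicitly known affine functions. On the unbounded interval, it is constant. Let $\Pi_{j,S}$ consist of $0,d_1,\dots,d_n$ and all points $\pi\ge0$ at which two distinct affine functions of the same interval intersect. This set has size $\bigO(n^3)$ and contains all breakpoints of $g_{j,S}$. Let $\Pi$ be the union of all sets $\Pi_{j,S}$.

If $S_1,\dots,S_m$ form an optimal first-stage solution, then $\Gamma\pi+\sum_jg_{j,S_j}(\pi)$ has minimum $\OPT$. This function is piecewise linear with breakpoints in $\Pi$, and it is nondecreasing for large $\pi$. So it attains its minimum in $\Pi$. It thus suffices to evaluate \eqref{eq:decomp} for all $\pi\in\Pi$ and to return the minimizing sets for the best $\pi$.
\end{proof}

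The exponent has to depend on $p_{\max}$ unless $\mathrm{FPT}=\mathrm{W[1]}$, even if there is only one bucket.

\begin{theorem}\label{thm:w1}
For every fixed rational $\Gamma>0$, the problem (2S-C) is W[1]-hard with respect to $p$, even if all first-stage costs are equal.
\end{theorem}

\begin{proof}
Given positive integers $b_1,\dots,b_N$, $B$, and $\kappa$, it is W[1]-hard with respect to $\kappa$ to decide whether some $S\subseteq[N]$ satisfies $|S|=\kappa$ and $b(S)=B$ \cite{DF95}. Delete all numbers larger than $B$, and then add $\kappa+2$ copies of $B+1$. This does not change the answer. Afterwards, $N\ge\kappa+2$, and the total sum $A=b([N])$ satisfies $A-B>B+1\ge b_i$ for all $i$.

Put $q_i=(A-B)/b_i>1$, $F=\emptyset$, and $K=N-\kappa-1$. For $S=[N]\setminus R$, the equation $\sigma(R)=K$ is equivalent to
\[ |S|-\kappa=\frac{b(S)-B}{A-B}. \]
The left-hand side is an integer. The right-hand side lies in $(-1,1]$, and it equals $1$ only for $S=[N]$, in which case the left-hand side is at least $2$. Hence, the equation holds if and only if $|S|=\kappa$ and $b(S)=B$. Lemma~\ref{lem:equiv} now gives an equivalent instance of (2S-C) with $p=n-K=\kappa+1+\lceil\Gamma\rceil$.
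\end{proof}

\section{Recoverable Multi-Representative Selection with Alternative Continuous Budgeted Sets}
\label{sec:ac}

One entry of Table~\ref{tab:overview} remains. For $p_j=1$, Jackiewicz, Kasperski, and Zieli\'nski \cite{JKZ26} characterize the vertices of the second-stage linear program and then use dynamic programming. We follow the same plan, but a determinant bound replaces the explicit characterization and covers all $p_j$.

\begin{theorem}\label{thm:ac}
The problem (RecMRS-AC) can be solved in polynomial time.
\end{theorem}

\begin{proof}
Let $x^\star$ be optimal. By \eqref{eq:minimax} and \eqref{eq:dual}, the value $\OPT-C^\top x^\star$ equals
\[ \min\{\lc^\top y+d^\top\rho+\Gamma\pi : y\in\Yrel(x^\star),\ y_i-\rho_i-\pi\le0\ \forall i\in[n],\ \rho\ge0,\ \pi\ge0\}. \]
This linear program has an optimal vertex $(y^\star,\rho^\star,\pi^\star)$, and its right-hand side is integral. Without the column of $\pi$, its constraint matrix is totally unimodular, since it arises from that of $\Yrel(x^\star)$ by appending rows and columns with at most one nonzero entry $\pm1$. The column of $\pi$ has $n+1$ nonzero entries, each equal to $\pm1$. By expansion along this column, every subdeterminant has absolute value at most $n+1$. By Cramer's rule, $y^\star$ is an $M$-grid vector for some $M\in[n+1]$.

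We run the algorithm of Lemma~\ref{lem:grid} for all $M\in[n+1]$. The best pair $(x,y)$ found satisfies $\val(x)\le C^\top x+W(y)\le C^\top x^\star+W(y^\star)=\OPT$.
\end{proof}

\section{Conclusions}
\label{sec:concl}

Two-stage selection with continuous budgeted uncertainty stays hard when the costs are small integers, the first-stage costs are equal, and the budget is any fixed positive rational number. The hardness comes from exact arithmetic with the reciprocals of the deviations, and it disappears once a relative error $\varepsilon$ is allowed. The same holds for the recoverable selection problems, apart from the restriction on first-stage costs. Under $U^{AC}$, these reciprocals do not occur, and all six two-stage and recoverable selection problems are in P.

Some questions remain. Our hardness results for $p=n-1$ and for $k=1$ use large numbers, and we do not know whether these cases have pseudopolynomial algorithms. We have not optimized the running times in Theorem~\ref{thm:fptas}, and faster schemes are likely to exist. Finally, our approximation scheme does not cover the two-stage assignment problem.

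\end{document}
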